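\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimum Width of Deep Narrow Networks for Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum width for uniform universal approximation describes when good weights exist. In this paper, we determine the minimum width at which gradient descent can find them. For all input and output dimensions $d_x,d_y$, and for every non-affine activation function that is $C^1$ and piecewise $C^2$ (e.g., $ELU_1$, Softplus, tanh, GELU), this width is exactly $d_x+d_y$. At this width, gradient descent on all parameters, from a target-independent initialization, learns any compact class of targets to any uniform accuracy. Below it, every training rule whose weights depend continuously on the target has error at least $1/6$ on some member of an explicit Lipschitz class, for every depth and every continuous activation function. Hence the width $\max(2d_x+1,d_y)$, which suffices for approximation by variants of ReLU, does not suffice for continuous training when $d_y\ge d_x+2$. The proof rests on a self-intersection index of families of maps, which no layer can change. In addition, we show that below width $d_x+d_y$ stable randomized rules fail on most random labelings, and we find the exact order of the error attainable with $R$ restarts for monotone activation functions and $d_x\geq 2$.
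\end{abstract}

\section{Introduction}
Fully connected networks of bounded width and arbitrary depth approximate every continuous map uniformly on compact sets, once the width reaches a threshold $w_{min}$. This threshold depends on the dimensions and on the activation function, and in most dimensions its value is unknown.

The definition of $w_{min}$ allows the weights to be chosen separately for each target. In practice, one algorithm computes them from data for all targets. We ask how wide a network has to be for such an algorithm to succeed.

\subsection{Why the Minimum Width for Training is Important}
There are two basic upper bounds for $w_{min}$. Hanin and Sellke \cite{Hanin} obtained $d_x+d_y$ for ReLU, and Hwang \cite{Hwang} obtained $\max(2d_x+1,d_y)$ for LeakyReLU. Yang, Zhou and Zhou \cite{Yang}, whose paper is our starting point, extended both bounds to variants of ReLU. They proposed the bounds as rules for network design, and asked how such narrow networks can be trained, for example through the choice of initialization.

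The second bound is the smaller one when $d_y\ge d_x+2$, and it saves up to $d_x$ neurons per layer. The saving comes from general position: a small perturbation removes the self-intersections of a single map. However, gradient descent with a $C^1$ activation function returns weights that vary continuously with the labels. It therefore treats whole families of maps at once, and self-intersections can be unavoidable in a family. We prove that the entire saving is lost in this way, and that no further width is needed.

\subsection{Our Contributions}
We write $w_{cont}$ for the minimum width when the weights must depend continuously on the target, and $w_{GD}$ when they must be produced by gradient descent (Definition \ref{def:width}). An activation function is called \emph{regular} if it is continuous, not affine, and $C^2$ outside a locally finite set. Table \ref{tab} compares our results with earlier ones.
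\begin{itemize}
\item We prove $w_{cont}\ge d_x+d_y$ in all dimensions and for every continuous activation function (Theorem \ref{thm:lower}). Neither monotonicity nor any rank condition is assumed.
\item We prove $w_{cont}=d_x+d_y$ for every regular activation function, and $w_{GD}=d_x+d_y$ if it is also $C^1$ (Theorem \ref{thm:main}). At this width, the training loss converges to zero at a linear rate (Theorem \ref{thm:gd}).
\item We quantify how little randomness and restarts help below this width. Stable rules fail on most random labelings (Theorem \ref{thm:random}). For monotone regular activation functions, $d_x\ge2$ and $w_{min}\le w<d_x+d_y$, the optimal error of the best of $R$ runs on targets of smoothness $s$ has order $R^{-s/d_x}$ (Theorem \ref{thm:restart}).
\end{itemize}

\begin{table}[htbp]
\centering\footnotesize
\caption{Width requirements for the existence of weights and for training.}\label{tab}
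\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Choice of weights & Activation function & Width\\
\hline\hline
\cite{Hanin} & unrestricted & ReLU & $d_x+1\le w_{min}\le d_x+d_y$\\
\cite{Cai} & unrestricted & arbitrary & $w_{min}\ge\max(d_x,d_y)$\\
\cite{Kim} & unrestricted & continuous, monotone & $w_{min}\ge d_y+\mathbf 1_{d_x<d_y\le2d_x}$\\
\cite{Hwang,Yang} & unrestricted & LeakyReLU, ELU, SELU & $w_{min}\le\max(2d_x+1,d_y)$\\
\cite{Chu} & unrestricted & ReLU, LeakyReLU & $w_{min}=d_x+d_y$ if $d_y\le d_x\in\{2,3,4,7,8\}$\\
\cite{Lee} & gradient flow & ReLU & $d_x+d_y+1$ suffices to fit finite data\\
\hline
Theorem \ref{thm:lower} & continuous rule & continuous & $w_{cont}\ge d_x+d_y$\\
Theorem \ref{thm:main} & continuous rule & regular & $w_{cont}=d_x+d_y$\\
Theorem \ref{thm:main} & gradient descent & regular, $C^1$ & $w_{GD}=d_x+d_y$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
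The topological lower bounds in \cite{Johnson,Kim,Hwang,Yang,Chu} perturb a network with a monotone activation function until its hidden layers are injective, and then exhibit a target that forces a self-intersection. Yang, Zhou and Zhou \cite{Yang} detect the self-intersection by the Poincar\'e--Miranda Theorem. Chu and Weinkove \cite{Chu} count the zeros of an odd map modulo 2. We use both ideas. The perturbation step is not available to us, since a continuous family of matrices can have singular members that no perturbation removes, and a non-monotone activation function is not close to an injective one. Lemmas \ref{lem:affine} and \ref{lem:activation} replace that step.

Continuous selection of parameters is a standard requirement in nonlinear approximation \cite{DeVore}. Kainen, K\r{u}rkov\'a and Vogt \cite{Kainen} showed that best approximation by shallow networks of fixed size is discontinuous. Yarotsky \cite{Yarotsky} showed that continuity lowers the approximation rate of deep ReLU networks. In our setting it prevents convergence altogether.

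The closest training result is due to Lee, Choi, Ryu and No \cite{Lee}. They fit finite data by gradient flow on ReLU networks of width $d_x+d_y+1$, with a designed initialization and in the limit of infinite depth. Our upper bound also uses a designed initialization. It combines lazy training \cite{Chizat} with the view of deep networks as flows of polynomial vector fields \cite{Cuchiero}.

\subsection{Notations}
\begin{itemize}
\item \textbf{Dimensions}: $m=d_x$, $n=d_y$ and $d=m+n-1$. The domain is $K=[0,1]^m$, with center $o$.
\item \textbf{Norms}: $|\cdot|$ is the Euclidean norm or the associated operator norm. $\|\cdot\|$ is the maximum norm of a vector, and $\|f\|=\max_{x\in K}\|f(x)\|$. $\Lip(f)$ is the least $C$ with $\|f(x)-f(x')\|\le C|x-x'|$.
\item \textbf{Grid}: $\Gamma_N=\{0,\frac1N,\dots,1\}^m$. Its multilinear hat functions are $\phi_p$, $p\in\Gamma_N$, and $I_Nf=\sum_pf(p)\phi_p$. As $N\to\infty$, $\|I_Nf-f\|\to0$ uniformly on compact subsets of $C(K,\R^n)$.
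\item \textbf{Projections}: $\clip_{[a,b]}$ is the nearest-point map from $\R$ onto $[a,b]$, and $\pr_j$ is the projection of a product onto its $j$-th factor.
\end{itemize}

\section{Preliminaries}
In this section, we define the minimum widths and collect the topological tools.

\subsection{Networks and Training Rules}
\begin{definition}[Network]
A network of width $w$ and depth $L\ge1$ is a map
\[
\Phi_\theta=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0:\R^m\to\R^n,\qquad T_i(z)=W_iz+b_i,
\]
whose hidden layers have size $w$. The continuous function $\sigma:\R\to\R$ acts on each coordinate. The parameter $\theta=(W_i,b_i)_i$ ranges over a Euclidean space $\Theta_{w,L}$.
\end{definition}
Smaller hidden layers are included by padding with zero weights.

\begin{definition}[Continuous Learner]
A continuous learner of width $w$ on $\F\subset C(K,\R^n)$ is a continuous map $\theta:\F\to\Theta_{w,L}$, for some $L$. We write $\Phi^f=\Phi_{\theta(f)}$.
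\end{definition}
The main example is gradient descent. Given a finite set $\Gamma\subset K$, an initialization $\theta_0$ and a step size $\eta>0$, it computes
\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\eta\nabla\mathcal L_f(\theta_k),\qquad
\mathcal L_f(\theta)=\frac12\sum_{p\in\Gamma}|\Phi_\theta(p)-f(p)|^2 .
\end{equation}
If $\sigma$ is $C^1$, the gradient is jointly continuous in $(\theta,f)$, so $f\mapsto\theta_k$ is a continuous learner for each $k$. The same holds for momentum methods, for Adam with its usual positive offset in the denominator, and for their stochastic versions once the random seed is fixed.

\begin{definition}[Minimum Widths]\label{def:width}
We define $w_{min}$, $w_{cont}$ and $w_{GD}$, as functions of $(m,n,\sigma)$, to be the least width with the following property. For every compact $\F\subset C(K,\R^n)$ and every $\varepsilon>0$, there are networks $\Phi^f$ of that width with $\|\Phi^f-f\|<\varepsilon$ for all $f\in\F$, where
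\begin{enumerate}[(1)]
\item for $w_{min}$, the networks are arbitrary;
\item for $w_{cont}$, they are given by a continuous learner;
\item for $w_{GD}$, they are given by \eqref{eq:gd}, with $L,\Gamma,\theta_0,\eta$ and the number of steps depending on $\F$ and $\varepsilon$ but not on $f$.
\end{enumerate}
\end{definition}
Thus $w_{min}\le w_{cont}$, and $w_{cont}\le w_{GD}$ when $\sigma$ is $C^1$.

\subsection{Properties of Variable Weight Matrices}\label{sec:tools}
We use \v{C}ech cohomology of compact metric pairs with coefficients in $\Z_2$. Let $\widetilde Z\to Z$ be a double cover and let $A\subset Z$ be closed. A continuous map $v:\widetilde Z\to\R^d$ is \emph{odd} if the covering involution changes its sign. It is then a section of the vector bundle $(\widetilde Z\times\R^d)/\pm$. If $v$ has no zero over $A$, the Thom class pulls back to the \emph{Euler class} $e(v)\in H^d(Z,A)$. We need the following standard facts (see \cite{Spanier,Milnor}).
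\begin{enumerate}[(T1)]
\item The class $e(v)$ is natural under pullback. It is unchanged by odd homotopies without zeros over $A$, and by multiplying $v$ by an invertible matrix. It vanishes if $v$ has no zero.
\item If $Z$ is a compact connected $r$-manifold and $A$ is its boundary or a closed collar of it, then $H^r(Z,A)=\Z_2$. We denote the generator by $\mu_Z$. The generator for a product is the product of the generators. If $r=d$ and the zeros of $v$ are nondegenerate, then $e(v)$ is their number in $Z$ modulo 2.
\item Let closed sets $Z_1,\dots,Z_J$ cover $Z$. If $\alpha_j\in H^*(Z,A_j)$ restricts to zero on $(Z_j,Z_j\cap A_j)$ for each $j$, then $\alpha_1\cdots\alpha_J=0$ in $H^*(Z,\bigcup_jA_j)$. Indeed, $\alpha_j$ lifts to $H^*(Z,Z_j\cup A_j)$.
\item A compact subset of $\R^r$ can be covered by $r+1$ sets, each a finite disjoint union of compact pieces of arbitrarily small diameter.
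\end{enumerate}

A weight matrix that varies over $Z$ and is sometimes singular can change an Euler class. The next lemma shows that such changes are nilpotent.

\begin{lemma}[Nilpotence]\label{lem:nil}
Let $W:Z\to\R^{d\times d}$ be continuous and let $J>d^2$. For $j=1,\dots,J$, let $v_j$ be an odd map on a double cover of $Z$, such that $Wv_j$ has no zero over the closed set $A_j$. Then
\[
\prod_{j=1}^J\bigl(e(Wv_j)-e(v_j)\bigr)=0\quad\text{in }H^{dJ}\Bigl(Z,\bigcup_jA_j\Bigr).
\]
\end{lemma}
\begin{proof}
By compactness, there is $\delta>0$ such that $W'v_j\ne0$ over each $z\in A_j$ whenever $|W'-W(z)|\le2\delta$. By (T4), cover $W(Z)$ by sets $C_1,\dots,C_J$ whose pieces have diameter at most $\delta$. For each piece, choose an invertible matrix $W'$ within distance $\delta$ of it. Over the preimage of a piece of $C_j$, the segment from $Wv_j$ to $W'v_j$ has no zero over $A_j$. By (T1), the $j$-th factor vanishes on $W^{-1}(C_j)$. Now apply (T3).
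\end{proof}

\section{Minimum Width for Universal Learning}
Our main result is the following.

\begin{theorem}[Exact Minimum Width]\label{thm:main}
For all $m,n\ge1$ and every regular activation function $\sigma$,
\[
w_{cont}(m,n,\sigma)=m+n .
\]
If $\sigma$ is also $C^1$, then $w_{GD}(m,n,\sigma)=m+n$.
\end{theorem}
Subsection \ref{sec:lower} proves the lower bound, and Subsection \ref{sec:upper} proves the upper bounds.

\subsection{The Lower Bound for All Continuous Activation Functions}\label{sec:lower}
Put $\rho=\frac1{12(m+n)^2}$ and
\[
\F_*=\bigl\{f\in C(K,\R^n):\ \|f\|\le1,\ \Lip(f)\le2/\rho=24(m+n)^2\bigr\}.
\]
This class is compact and convex. We build its members from the bump $\chi(x)=\max(0,1-2|x|/\rho)$ and the ramps
\[
g_{p,q,u}(x)=\clip_{[-\frac12,\frac12]}\Bigl(\frac{\langle x-\frac{p+q}2,\,p-q\rangle}{|p-q|^2}\Bigr)\,u .
\]
If $|p-q|\ge\rho$ and $\|u\|\le2$, then $g_{p,q,u}\in\F_*$ and $g_{p,q,u}(p)-g_{p,q,u}(q)=u$.

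A \emph{probe} is a triple $(f,p,q)\in\F_*\times K\times K$ with $|p-q|\ge\rho$. Let $\widetilde P$ be the space of probes, and let $\widetilde A$ be the subset where $\|f(p)-f(q)\|\ge\frac13$. Exchanging $p$ and $q$ is a free involution, with quotient pair $(P,A)$. Let $\widetilde X=S^{m-1}\times[-2,2]^n$, with the involution $(\xi,u)\mapsto(-\xi,-u)$. Its quotient $X$ is a compact connected manifold of dimension $d$, and $X_0=\{\|u\|\ge\frac13\}$ is a collar of $\partial X$. Define equivariant maps
\[
\pi(f,p,q)=\Bigl(\frac{p-q}{|p-q|},\,f(p)-f(q)\Bigr),\qquad
\iota(\xi,u)=(g_{p,q,u},p,q)\ \text{ with }\ p,q=o\pm\frac\rho2\xi .
\]

\begin{lemma}[Topology of the Probe Space]\label{lem:probe}
We have $\pi\circ\iota=\mathrm{id}$, and there is an equivariant homotopy $H_t$ from the identity of $\widetilde P$ to $\iota\circ\pi$ with $\pi\circ H_t=\pi$. Consequently, $H^d(P,A)=\Z_2$, generated by $\pi^*\mu_X$.
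\end{lemma}
\begin{proof}
The first identity is immediate. Let $\pi(f,p,q)=(\xi,u)$. First move $f$ linearly to $g_{p,q,u}$. Then move $p,q$ linearly to $o\pm\rho\xi/2$, keeping the target equal to $g_{p,q,u}$. The vector $p-q$ remains a positive multiple of $\xi$ of length at least $\rho$. Both stages preserve $\pi$ and commute with the involution. Since $A=\pi^{-1}(X_0)$, the last claim follows from (T2).
\end{proof}

\begin{definition}[Self-intersection Index]
A \emph{state} is a continuous map $h:\F_*\times K\to\R^d$, written $h^f(x)$. It is \emph{separating} if the odd map $v_h(f,p,q)=h^f(p)-h^f(q)$ has no zero on $\widetilde A$. In that case we set $\ind(h)=e(v_h)\in H^d(P,A)=\Z_2$.
\end{definition}

Each layer of a continuous learner of width $d$ is a state. We show that neither kind of layer changes the index. For an affine layer, a change would be visible in many disjoint balls at once, which Lemma \ref{lem:nil} forbids.

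\begin{lemma}[Invariance under Affine Layers]\label{lem:affine}
Let $h$ be a state and let $h'^f=W(f)h^f+b(f)$, where $W(f)\in\R^{d\times d}$ and $b(f)\in\R^d$ are continuous in $f$. If $h'$ is separating, then so is $h$, and $\ind(h')=\ind(h)$.
\end{lemma}
\begin{proof}
Since $v_{h'}=Wv_h$, the state $h$ is separating. Let $J=d^2+1\le(m+n)^2$, and choose $J$ disjoint balls of radius $\rho$ in $K$, with centers $o_j$. For $z=([\xi_j,u_j])_j\in X^J$, put
\[
p_j,q_j=o_j\pm\frac\rho2\xi_j,\qquad f_z=\sum_{j=1}^J\frac{u_j}2\bigl(\chi(\cdot-p_j)-\chi(\cdot-q_j)\bigr)\in\F_* .
\]
The maps $P_j:X^J\to P$, $z\mapsto[f_z,p_j,q_j]$, are well defined and satisfy $\pi\circ P_j=\pr_j$.

If the indices differ, then $e(Wv_h)-e(v_h)=\pi^*\mu_X$. The pullback of this class by $P_j$ is $\pr_j^*\mu_X$, and the product of these $J$ classes is nonzero by (T2). All the pullbacks involve the same matrix $W(f_z)$, so this contradicts Lemma \ref{lem:nil}.
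\end{proof}

For an activation layer, the key point is that $\sigma$ does not depend on the target. If $\sigma$ changed the index, then two distant inputs could be forced onto local maxima of $\sigma$ while the difference of their target values varies freely. The heights of these maxima are fixed, so they cannot follow the target.

\begin{lemma}[Invariance under Activation Layers]\label{lem:activation}
Let $h'$ be obtained from a state $h$ by applying a continuous function $\sigma:\R\to\R$ to one coordinate. If $h'$ is separating, then so is $h$, and $\ind(h')=\ind(h)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:activation}.
\end{proof}

\begin{theorem}[Failure of Continuous Learners]\label{thm:lower}
Let $\sigma$ be continuous. For every continuous learner on $\F_*$ of width less than $m+n$ and of any depth, there is $f\in\F_*$ with $\|\Phi^f-f\|\ge\frac16$.
\end{theorem}
\begin{proof}
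Suppose that $\|\Phi^f-f\|<\frac16$ for all $f\in\F_*$. As $d\ge\max(m,n)$, we can pad the input, the output and all hidden layers to dimension $d$. The network then transforms the state $h_{in}^f(x)=(x,0)$ into $h_{out}^f(x)=(\Phi^f(x),0)$ by finitely many steps of the kinds in Lemmas \ref{lem:affine} and \ref{lem:activation}.

Consider a probe in $\widetilde A$ with image $(\xi,u)$ under $\pi$. Some coordinate satisfies $|u_i|\ge\frac13$. The $i$-th coordinate of $v_{h_{out}}$ differs from $u_i$ by less than $\frac13$, so it has the same sign. Hence $h_{out}$ is separating, and the segment from $v_{h_{out}}$ to $(u,\xi_1,\dots,\xi_{m-1})$ has no zero on $\widetilde A$. The latter map has exactly one zero in $X$, namely $[(0,\dots,0,1),0]$, and it is nondegenerate. Thus $\ind(h_{out})=1$.

Going backwards through the network, the two lemmas give $\ind(h_{in})=1$. But $v_{h_{in}}=(p-q,0)$ has no zero, so $\ind(h_{in})=0$.
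\end{proof}

\begin{remark}[Approximation versus Training]
The proof allows a different activation function in each neuron. It also allows a nondecreasing activation function with a parameter that depends continuously on $f$, since the segment from $v_h$ to $v_{h'}$ then has no zero on $\widetilde A$. It therefore covers the LeakyReLU, ELU and SELU families, for which $w_{min}\le\max(2m+1,n)$ by \cite{Hwang,Yang}. For example, when $n=2m$, width $2m+1$ suffices for approximation, whereas continuous training requires width $3m$.
\end{remark}

\subsection{Gradient Descent at the Minimum Width}\label{sec:upper}
Let $w=m+n$, and write the points of $\R^w$ as $z=(x,y)\in\R^m\times\R^n$. A \emph{block} is a map $D\circ\sigma\circ E$, where $D,E$ are invertible affine maps of $\R^w$. A \emph{chain} is a finite composition of blocks. A chain preceded by $x\mapsto(x,0)$ and followed by $(x,y)\mapsto y$ is a network of width $w$. We consider the condition
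\begin{equation}\label{eq:curved}
\sigma\text{ is }C^2\text{ near some }t_0\text{ with }\sigma'(t_0)\sigma''(t_0)\ne0 .
\end{equation}
A regular activation function either satisfies \eqref{eq:curved}, or is piecewise linear with at least one kink.

\begin{lemma}[Approximation of Multipliers]\label{lem:mult}
Assume \eqref{eq:curved}. For every polynomial $g$ on $\R^m$, chains approximate $M_g(x,y)=(x,e^{g(x)}y)$ in the $C^1$ norm on compact subsets of $(-1,2)^m\times\R^n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mult}.
\end{proof}

Choose polynomials $g_p$ such that $e^{g_p}$ is uniformly close to $\phi_p$ on $K$. Starting from $(x,0)$, perform the following steps for each $p\in\Gamma_N$ in turn:
\begin{equation}\label{eq:program}
\text{apply }M_{-g_p},\qquad\text{add a vector }c_p\in\R^n\text{ to }y,\qquad\text{apply }M_{g_p}.
\end{equation}
The final value of $y$ is $\sum_pe^{g_p(x)}c_p$. Replacing the multipliers by chains gives a network $F(c,x)$ of width $w$, in which $c=(c_p)$ enters only through the biases. For $c$ in a given bounded set and $x\in K$, we can make $F(c,x)$ and its $c$-derivative arbitrarily close to those of $\sum_p\phi_p(x)c_p$. A rescaling then makes gradient descent on all parameters behave like gradient descent on $c$ alone.

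\begin{theorem}[Convergence of Gradient Descent]\label{thm:gd}
Let $\sigma$ be $C^1$ and satisfy \eqref{eq:curved}. For every compact $\F\subset C(K,\R^n)$ and $\varepsilon>0$, there are a grid $\Gamma_N$, a depth $L$, an initialization $\theta_0\in\Theta_{m+n,L}$ and constants $\eta_0,M>0$ with the following property. For all $f\in\F$, $\lambda\in(0,1]$ and $k\ge0$, the iterates \eqref{eq:gd} with $\eta=\lambda\eta_0$ satisfy
\[
\sqrt{2\mathcal L_f(\theta_k)}\le M(1-\lambda/2)^k,\qquad \|\Phi_{\theta_k}-f\|\le\varepsilon+M(1-\lambda/2)^k .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:gd}.
\end{proof}

\begin{lemma}[Piecewise Linear Activation Functions]\label{lem:pl}
If $\sigma$ is regular and piecewise linear, then $w_{cont}(m,n,\sigma)\le m+n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:pl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:lower} gives $w_{cont}\ge m+n$. Under \eqref{eq:curved}, the network $F(c,\cdot)$ with $c_p=f(p)$ is a continuous learner that approximates $I_Nf$, so $w_{cont}\le m+n$. Otherwise Lemma \ref{lem:pl} applies. A regular $C^1$ function has no kink, so it satisfies \eqref{eq:curved}, and Theorem \ref{thm:gd} gives $w_{cont}\le w_{GD}\le m+n$.
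\end{proof}

\section{Random Initialization and Restarts}
The bad target in Theorem \ref{thm:lower} may depend on the random seed. In this section, we examine whether this can be exploited.

\subsection{Stable Learners on Random Labels}
Let $\mathcal G_N$ be the class of targets $f_c=\sum_{p\in\Gamma_N}c_p\phi_p$ with $c_p\in[-1,1]^n$. A learner on $\mathcal G_N$ is \emph{$\Lambda$-stable} if
\[
\|\Phi^f-\Phi^g\|\le\Lambda\|f-g\|+\tfrac1{100}\qquad(f,g\in\mathcal G_N).
\]
At width $m+n$, gradient descent can reach error $\frac1{200}$ on all of $\mathcal G_N$, and it is then $1$-stable. The next proof uses the fact that a Lipschitz function for the maximum norm depends weakly on most coordinates, as in \cite{Austin}.

\begin{theorem}[Failure with High Probability]\label{thm:random}
There are constants $C,D$, depending only on $m,n$, with the following property. Let $\sigma$ be continuous, and let the labels $c_p$ be independent and uniform in $[-1,1]^n$. Every $\Lambda$-stable continuous learner on $\mathcal G_N$ of width less than $m+n$ satisfies
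\[
\Pr\bigl(\|\Phi^{f_c}-f_c\|<\tfrac18\bigr)\le C(1+\Lambda)^{D+1}N^{-m}.
\]
\end{theorem}
\begin{proof}
Fix $N_0$ with $\|I_{N_0}f-f\|\le\frac1{42}$ on $\F_*$. Composing with $I_{N_0}$ and using Theorem \ref{thm:lower}, we see that every continuous learner on $\mathcal G_{N_0}$ of width less than $m+n$ has error at least $\frac17$ somewhere.

We may assume $N\ge N_0$. The grid $\Gamma_N$ contains $Q=\lfloor\frac{N+1}{N_0+1}\rfloor^m$ disjoint subgrids with $N_0$ cells per side. Each carries a group of $D=n(N_0+1)^m$ coordinates of $c$. Put $E(c)=\|\Phi^{f_c}-f_c\|$. Fixing all coordinates outside one group and rescaling its subcube to $K$ gives a continuous learner on $\mathcal G_{N_0}$. Hence, from any $c$, we can reach $E\ge\frac17$ by changing any one group.

The function $E^*(c)=\min_{c'}\bigl(E(c')+(1+\Lambda)\|c-c'\|\bigr)$ is $(1+\Lambda)$-Lipschitz for the maximum norm, and stability gives $E-\frac1{100}\le E^*\le E$. Let $\omega_r(c)$ be the oscillation of $E^*$ when only group $r$ varies. If $E(c)<\frac18$, then $\omega_r(c)>\frac1{200}$ for every $r$.

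Let $\nabla_r$ be the gradient in group $r$. Almost everywhere, $\sum_r|\nabla_rE^*|\le1+\Lambda$. Morrey's inequality on $[-1,1]^D$ therefore gives
\[
\sum_{r=1}^Q\mathbb E\,\omega_r^{D+1}\le C_D\sum_{r=1}^Q\mathbb E|\nabla_rE^*|^{D+1}\le C_D(1+\Lambda)^{D+1}.
\]
The left side is at least $Q\cdot200^{-D-1}\Pr(E<\frac18)$, which proves the bound.
\end{proof}

The distribution of the labels does not depend on the learner. Consider a randomized learner that is continuous and $\Lambda$-stable for each seed. By Fubini's theorem, there is one fixed target on which its probability of success obeys the same bound.

\subsection{The Best of Several Runs}
Let $\mathcal B^s$ be the unit ball of $W^{s,\infty}(K,\R^n)$, where $s\ge1$ is an integer, and put
\[
\mathcal E_R(w)=\inf\ \sup_{f\in\mathcal B^s}\ \min_{1\le r\le R}\|\Phi_r^f-f\|.
\]
The infimum is over all $R$-tuples of continuous learners of width $w$. The runs may differ in seed, depth, optimizer and stopping time, and the best one is selected with full knowledge of $f$. For regular $\sigma$, Theorem \ref{thm:main} gives $\mathcal E_1(m+n)=0$.

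\begin{theorem}[Optimal Error with Restarts]\label{thm:restart}
Let $m\ge2$ and $w<m+n$, and let $\sigma$ be continuous and monotone. Then $\mathcal E_R(w)\ge cR^{-s/m}$. If $\sigma$ is also regular and $w\ge w_{min}$, then $\mathcal E_R(w)\le CR^{-s/m}$. The constants $c,C>0$ depend only on $m,n,s$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:restart}.
\end{proof}

\section{Discussion}
The minimum width for continuous training does not depend on the regular activation function, and one formula gives it in all dimensions. Below this width, no choice of depth, initialization or sample points makes a continuous training rule universal, even where accurate networks exist for every target.

The results have several limits. They concern the uniform norm, and they do not determine $w_{min}$ itself. For activation functions with kinks, such as ReLU, gradient descent is discontinuous in the labels, so we determine only $w_{cont}$. The initialization in Theorem \ref{thm:gd} is specially designed and has large weights, and we do not know whether a standard random initialization can work at width $d_x+d_y$. We have also not proved Theorem \ref{thm:restart} for non-monotone activation functions.

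\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:activation}}\label{app:activation}
Assume that $\sigma$ acts on the first coordinate $h_1$. Write $v_h=(a,y)$ and $v_{h'}=(a',y)$, with $y\in\R^{d-1}$. Since $a=0$ forces $a'=0$, the state $h$ is separating, and
\begin{equation}\label{eq:signs}
a\ne0\text{ and }a'\ne0\text{ at every zero of }y\text{ in }\widetilde A .
\end{equation}
As $\widetilde A$ is compact, a small uniform change of $\sigma$ on the range of $h_1$ keeps $h'$ separating and preserves its index. We may therefore assume that $\sigma$ is piecewise linear on an interval containing this range, with finitely many nodes and pairwise distinct values at the nodes.

A probe with $aa'\ne0$ has \emph{type} $(\operatorname{sgn}a,\operatorname{sgn}a')$. We use the integer Brouwer degree over $0$. It is defined for a map from an open subset of an oriented $r$-manifold to $\R^r$ whose zero set is compact and avoids the boundary. For $r=0$ it is a signed count of points. Spheres, including $S^0$, are oriented as boundaries, and cubes are identified radially with balls when smoothness is needed.

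\medskip\noindent\textbf{Step 1: an integer that controls the change of the index.}
Let $\Sigma=S^{m-1}\times\partial[-\frac13,\frac13]^n$, a closed manifold of dimension $d-1$. Let $k_{\epsilon\epsilon'}$ be the degree of $y\circ\iota$ on the open subset of $\Sigma$ where the probe $\iota(\xi,u)$ has type $(\epsilon,\epsilon')$. The zero set in this subset is compact by \eqref{eq:signs}.

The four degrees add up to the degree on all of $\Sigma$, which is zero. The involution of $\Sigma$ reverses both signs in the type and multiplies the orientation by $(-1)^{m+n}$. It sends $y$ to $-y$, which multiplies the orientation of $\R^{d-1}$ by $(-1)^{d-1}=(-1)^{m+n}$. Hence $k_{++}=k_{--}$ and $k_{+-}=k_{-+}$, and so
\[
k:=k_{++}=k_{--}=-k_{+-}=-k_{-+}.
\]

Consider the odd homotopy $((1-t)a+ta',y)\circ\iota$ over $(S^{m-1}\times[-\frac13,\frac13]^n)/\pm$. After small generic odd perturbations, first of $a,a',y$ and then of the homotopy away from the boundary, its zero set is a compact $1$-manifold. Its endpoints are the zeros at $t=0$, the zeros at $t=1$, and one point for each antipodal pair of zeros of $y\circ\iota$ in $\Sigma$ with $aa'<0$. Each such pair contains exactly one point of type $(-,+)$. Therefore
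\begin{equation}\label{eq:jump}
\ind(h')-\ind(h)\equiv k\pmod 2 .
\end{equation}

Finally, the map $S=(aa',y)\circ\iota$ has no zero with $\|u\|\ge\frac13$. Its degree on $S^{m-1}\times[-1,1]^n$ is that of $S/|S|:\Sigma\to S^{d-1}$. Counting over the point $(1,0,\dots,0)$ gives
\begin{equation}\label{eq:degS}
\deg S=\pm(k_{++}+k_{--})=\pm2k .
\end{equation}
We prove $k=0$ by computing one degree in two ways.

\medskip\noindent\textbf{Step 2: a family of targets with two clusters.}
Let
\[
\mathcal M=\Sigma^4\times[-1,1]^2\times\bigl(S^{m-1}\times[-1,1]^n\bigr).
\]
Its coordinates are $(\xi_i,u_i),(\xi_i',u_i')\in\Sigma$ and $s_i\in[-1,1]$ for $i=1,2$, together with $(\omega,U)$. Put $o_1=o+\omega/4$, $o_2=o-\omega/4$, and
\[
p_i=o_i-\rho\xi_i,\qquad q_i=o_i-2\rho\xi_i',\qquad c_i=\frac{1-s_i}2p_i+\frac{1+s_i}2q_i,
\]
\[
f=g_{o+\omega/8,\;o-\omega/8,\;U}-\sum_{i=1}^2\bigl(u_i\chi(\cdot-p_i)+u_i'\chi(\cdot-q_i)\bigr).
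\]
Since $\rho\le\frac1{48}$, the ramp equals $U/2$ within distance $3\rho$ of $o_1$, and $-U/2$ within distance $3\rho$ of $o_2$. The supports of the four bumps have disjoint interiors and miss $o_1,o_2$. Thus $\|f\|\le\frac56$ and $\Lip(f)\le4+\frac2{3\rho}$, so $f\in\F_*$. Moreover,
\[
\pi(f,o_i,p_i)=(\xi_i,u_i),\qquad\pi(f,o_i,q_i)=(\xi_i',u_i'),
\]
so these four probes lie in $\widetilde A$. The fifth probe $(f,c_1,c_2)$ satisfies
\begin{equation}\label{eq:far}
|c_1-c_2-\omega/2|\le4\rho,\qquad\|f(c_1)-f(c_2)-U\|\le\tfrac23 .
\end{equation}
In particular, it lies in $\widetilde A$ when $\|U\|=1$.

Let $O\subset\mathcal M$ be the open set where, for both $i$, the probe $(f,o_i,p_i)$ has type $(+,+)$ and $(f,o_i,q_i)$ has type $(-,+)$. On $O$ we have
\[
h_1^f(p_i)<h_1^f(o_i)<h_1^f(q_i),
\]
and $\sigma$ is larger at the middle number than at the other two. The maximum of $\sigma$ on $[h_1^f(p_i),h_1^f(q_i)]$ is therefore attained at a unique point $\gamma_i$, which is a node in the interior of this interval. The maximum exceeds the values at both endpoints, so $\gamma_i$ is \emph{locally constant} on $O$.

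Define $G=(G_1,G_2,G_3):O\to\R^{4(d-1)}\times\R^2\times\R^d$ by
\[
G_1=\bigl(y(f,o_i,p_i),\,y(f,o_i,q_i)\bigr)_{i=1,2},\qquad
G_2=\bigl(h_1^f(c_i)-\gamma_i\bigr)_{i=1,2},\qquad
G_3=(aa',y)(f,c_1,c_2).
\]
By \eqref{eq:signs}, the zero set of $G_1$ in $O$ is closed in $\mathcal M$, hence compact. The map $G_2$ satisfies the Poincar\'e--Miranda sign conditions: its $i$-th coordinate is negative at $s_i=-1$ and positive at $s_i=1$. The map $G_3$ has no zero where $\|U\|=1$. Hence $\deg G$ is defined.

\medskip\noindent\textbf{Step 3: $\deg G=0$.}
At a zero of $G_2$, the first coordinate of $G_3$ equals
\[
\tau=(\gamma_1-\gamma_2)\bigl(\sigma(\gamma_1)-\sigma(\gamma_2)\bigr).
\]
Let $\epsilon=1$ where $\tau\ge0$ and $\epsilon=-1$ where $\tau<0$. This function is continuous on $O$, because $\tau$ is locally constant. Move the first coordinate of $G_3$ linearly to $\epsilon$. At every positive time, this coordinate is nonzero on the zero set of $G_2$, so the deformed map has no zero. Thus $\deg G=0$.

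\medskip\noindent\textbf{Step 4: $\deg G=\pm2k^5$.}
We deform $G$ in three stages.
\begin{enumerate}[(1)]
\item Move $G_2$ linearly to $(s_1,s_2)$. This preserves the sign conditions.
\item Apply $H_t$ from Lemma \ref{lem:probe} to the fifth probe, which moves $G_3$ to $S(\pi(f,c_1,c_2))$. Then move $\pi(f,c_1,c_2)$ linearly to $(\omega,U)$, normalizing the first component. By \eqref{eq:far}, this is well defined, and the second component has norm at least $\frac13$ throughout when $\|U\|=1$. So no zero appears on that face.
\item The maps $G_2,G_3$ are now defined on all of $\mathcal M$. Apply $H_t$ to the four probes in $G_1$, and let the domain $O_t$ be given by the same type conditions for the deformed probes. These probes stay in $\widetilde A$. By \eqref{eq:signs}, the zero set in the open set $\bigcup_tO_t\times\{t\}$ is compact, so the degree is unchanged.
\end{enumerate}
The result is a product map on a product domain. Its factors are four restrictions of $y\circ\iota$, the identity of $[-1,1]^2$, and $S$. By \eqref{eq:degS},
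\[
\deg G=\pm k_{++}^2\,k_{-+}^2\deg S=\pm2k^5 .
\]
Hence $k=0$, and \eqref{eq:jump} proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:mult}}\label{app:mult}
As $h\to0$ with either sign,
\begin{equation}\label{eq:psi}
\psi_h(t):=\frac{\sigma(t_0+ht)-\sigma(t_0)}{h\sigma'(t_0)}=t+\frac{\sigma''(t_0)}{2\sigma'(t_0)}\,ht^2+o(h)
\end{equation}
in $C^1$ on compact sets. Let $\ell$ be an affine function on $\R^w$, and let $a\in\R^w$ satisfy $D\ell(a)\ne0$. Choose affine coordinates in which $\ell$ is the first coordinate and $a$ points along the first axis. Apply $\psi_{\beta h}$, with a suitable constant $\beta\neq0$, to the first coordinate, and $\psi_{h^2}$ to the others. This gives a block of the form $z+h\ell(z)^2a+o(h)$.

The sums of such fields $\ell^2a$ form a finite-dimensional vector space. By continuity, it contains $\ell^2a$ also when $D\ell(a)=0$, and hence it contains every vector field $V$ of degree at most 2. Composing the corresponding blocks gives a chain $z+hV(z)+o(h)$, again in $C^1$ on compact sets. This is a consistent one-step scheme for $\dot z=V(z)$ and its variational equation. Its iterates therefore approximate the flow of $V$ in $C^1$, on compact sets where the flow exists.

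Let $\mathcal R$ be the set of $g\in C^1((-1,2)^m)$ such that chains approximate $M_{\beta g}$ in the stated sense for every $\beta\in\R$. It is a linear subspace, closed under $C^1$ convergence on compact sets. It contains every affine function $\ell$, since $M_{\beta\ell}$ is the time-one map of the field $(0,\beta\ell(x)y)$.

Now let $\ell\ne0$ be linear on $\R^m$, choose $a\in\R^m$ with $\ell(a)=1$, and let $\Psi_t$ be the flow of $(\ell(x)^2a,0)$. For small $|t|$,
\[
\Psi_{-t}\circ M_{\beta\ell}\circ\Psi_t=M_{\beta\ell/(1-t\ell)} ,
\]
so $\ell/(1-t\ell)\in\mathcal R$. Differentiating repeatedly at $t=0$ shows that all powers of $\ell$ lie in $\mathcal R$. Powers of linear functions span the polynomials.\qed

\subsection{Proof of Theorem \ref{thm:gd}}\label{app:gd}
Choose $N$ with $\|I_Nf-f\|\le\varepsilon/3$ on $\F$. Let $Y_f=(f(p))_{p\in\Gamma_N}$, $M=1+\max_{f\in\F}|Y_f|$ and $\delta=\min(\frac15,\frac\varepsilon3)$. Fix the polynomials and chains in \eqref{eq:program} with an accuracy, on $|c|\le4M$, that is specified below.

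\medskip\noindent\textbf{The initialization.}
Let $\kappa$ be large and put $\nu=(1+w\sigma(t_0)^2)^{1/2}$. Replace each step ``add $c_p$'' by two blocks built from \eqref{eq:psi}. The first applies $\psi_{\kappa^{-1/2}}$ to all coordinates. The second applies $\psi_{\kappa^{-1/2}}$ to $x$ and $\psi_{\nu/\kappa}$ to $y$. Let $\theta_0$ be the parameter of the resulting network. Its depth does not depend on $\kappa$.

Consider the parameter $\theta_0+\zeta/\kappa$ with $|\zeta|\le4M$. Let $(\Delta W,\Delta b)$ be the part of $\zeta$ in the affine layer that feeds a block $D\circ\sigma\circ E$. Let $E_0$ be the linear part of $E$, and let $\mathbf h$ be the preceding hidden vector, or the input. The perturbation adds
\[
\kappa^{-1}E_0^{-1}(\Delta W\mathbf h+\Delta b)
\]
to the argument of the block. For the output layer, it adds the same expression with $E_0=I$ to the output.

As $\kappa\to\infty$, the factor $\kappa^{-1}E_0^{-1}$ tends to zero, except at the second block of each new pair. There it tends to $\nu^{-1}$ times the projection onto $y$, while $\mathbf h$ tends to $\sigma(t_0)\mathbf 1$ and its derivative tends to zero. The new blocks tend to the identity in $C^1$ on compact sets, and the other blocks are fixed $C^1$ maps. By induction over the layers,
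\[
\Phi_{\theta_0+\zeta/\kappa}(x)\longrightarrow F(B\zeta,x),\qquad
(B\zeta)_p=\nu^{-1}\bigl(\sigma(t_0)\Delta W_p\mathbf 1+\Delta b_p\bigr)_y ,
\]
together with the $\zeta$-derivatives, uniformly for $x\in K$ and $|\zeta|\le4M$. Here $(\Delta W_p,\Delta b_p)$ feeds the second block for $p$. The rows of $B$ are unit vectors with disjoint supports, so $BB^T=I$ and $|B\zeta|\le|\zeta|$.

Put $S(\zeta)=(\Phi_{\theta_0+\zeta/\kappa}(p))_{p\in\Gamma_N}$. Choosing first the polynomials and chains accurately enough, and then $\kappa$ large enough, we obtain for $|\zeta|\le4M$
\begin{equation}\label{eq:lin}
|S(\zeta)-B\zeta|\le\delta,\qquad|DS(\zeta)-B|\le\delta,\qquad
\Bigl\|\Phi_{\theta_0+\zeta/\kappa}-\sum_p(B\zeta)_p\phi_p\Bigr\|\le\delta .
\end{equation}

\medskip\noindent\textbf{The iteration.}
Take $\eta_0=\kappa^{-2}$. With $r_k=S(\zeta_k)-Y_f$, the iteration \eqref{eq:gd} becomes
\[
\zeta_0=0,\qquad\zeta_{k+1}=\zeta_k-\lambda DS(\zeta_k)^Tr_k .
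\]
We claim that $|\zeta_k|\le4M$ and $|r_k|\le M(1-\lambda/2)^k$. This holds for $k=0$. If it holds up to $k$, then $|\zeta_{k+1}|\le2\lambda\sum_{j\le k}|r_j|\le4M$. Let $\bar J$ be the average of $DS$ over the segment from $\zeta_k$ to $\zeta_{k+1}$. Then
\[
r_{k+1}=\bigl(I-\lambda\bar J\,DS(\zeta_k)^T\bigr)r_k,\qquad|\bar J\,DS(\zeta_k)^T-I|\le2\delta+\delta^2\le\tfrac12 ,
\]
which proves the claim. Finally, $\sqrt{2\mathcal L_f(\theta_k)}=|r_k|$, and \eqref{eq:lin} gives $\|\Phi_{\theta_k}-I_Nf\|\le2\delta+|r_k|$.\qed

\subsection{Proof of Lemma \ref{lem:pl}}\label{app:pl}
We first treat ReLU, by a version of the max-min construction of \cite{Hanin} in which only the biases depend on the target. Given a compact class $\F$ and $\delta>0$, equicontinuity and boundedness give $C$ with $\|f(x)-f(p)\|\le\delta+\frac C2|x-p|^2$ for all $f\in\F$. Put $\ell_p(x)=\delta+C\langle p,p-x\rangle$. Since $2\langle p,p-x\rangle=|p-x|^2+|p|^2-|x|^2$,
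\begin{equation}\label{eq:clip}
\|f(x)-f(p)\|\le\ell_p(x)\qquad\text{whenever }|x|\le|p| .
\end{equation}
Start from $(x,0)$, and run through $p\in\Gamma_N$ in order of nondecreasing $|p|$. At each step, update every coordinate of $y$ by
\[
y_i\leftarrow\min\bigl(\max(y_i,\,f_i(p)-\ell_p(x)),\ f_i(p)+\ell_p(x)\bigr).
\]
This takes two ReLU layers of width $m+n$, because $\max(y,a)=a+ReLU(y-a)$ and ReLU fixes $x\in K$. The parameters are continuous in $f$.

Given $x\in K$, round its coordinates up to a grid point $p$. Then $|x|\le|p|$ and $\ell_p(x)\le\delta+Cm/N$. By \eqref{eq:clip}, the error after step $p$ is at most $2(\delta+Cm/N)$. Each later step projects $y_i$ onto an interval containing $f_i(x)$, so the error does not increase. This proves the lemma for ReLU.

For a general $\sigma$, normalize near a kink so that the slope of larger absolute value is on the right and equals 1. After affine rescaling, one neuron computes $\max(t,\beta t)$ on any given bounded interval, for some fixed $\beta\in[-1,1)$. The map
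\[
t\mapsto-\tfrac R2+\max\bigl(t+\tfrac R2,\ \beta(t+\tfrac R2)\bigr)
\]
fixes every $t\ge0$ and sends $[-R,0]$ into $[-qR,0]$, where $q=\frac12\max(1,1+\beta)<1$. Repeating it with $qR,q^2R,\dots$ gives networks of width one that approximate ReLU on compact sets. Substituting one sufficiently accurate such network for every ReLU preserves the width and the continuity in $f$.\qed

\subsection{Proof of Theorem \ref{thm:restart}}\label{app:restart}
The lower bound counts branches by cup products, as in \cite{Smale}. A run may be accurate only on a subset of targets with complicated topology, so the index is no longer a single bit. We replace it by a cyclic power, which becomes additive after a transfer, as in Steenrod's construction of cohomology operations. Changing signs, we assume that $\sigma$ is nondecreasing.

\medskip\noindent\textbf{A cyclic family of targets.}
Let $J>d^2$ be a power of two. In this proof, $X=(S^{m-1}\times[-1,1]^n)/\pm$. On $\widehat Y=(\R/\Z)\times X^J$, the map
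\[
g(t,x_0,\dots,x_{J-1})=(t+1/J,x_1,\dots,x_{J-1},x_0)
\]
generates a free action of $\Z/J$. The quotient $Y$ is a compact connected manifold of dimension $dJ+1$.

As $m\ge2$, there is a round circle $c:\R/\Z\to\operatorname{int}K$. Choose $\varrho>0$ such that, for every $t$, the balls of radius $2\varrho$ around the $J$ points $c(t+j/J)$ are disjoint and lie in $\operatorname{int}K$. Let $\chi_1$ be smooth and supported in $|x|<\varrho$, with $0\le\chi_1\le\chi_1(0)=1$. For $x_j=[\xi_j,u_j]$, put
\[
p_j,q_j=c(t+j/J)\pm\varrho\xi_j,\qquad f_y=\sum_{j=0}^{J-1}u_j\bigl(\chi_1(\cdot-p_j)-\chi_1(\cdot-q_j)\bigr).
\]
This function depends only on the class $y\in Y$.

\medskip\noindent\textbf{Claim.}
\emph{Let $Z$ be a compact metric space and let $\varphi:Z\to Y$ be continuous. Let $\Phi_z$ be networks of width $d$, with parameters continuous in $z$, such that $\|\Phi_z-f_{\varphi(z)}\|<1$. Then $\varphi^*\mu_Y=0$ in $H^{dJ+1}(Z,\varphi^{-1}(\partial Y))$.}

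Let $\widehat Z\to Z$ be the pullback of the covering $\widehat Y\to Y$, and let $A_0\subset\widehat Z$ be the set where $\|u_0\|=1$. Let $b\in H^1(\widehat Z)$ be pulled back from the generator of $H^1(\R/\Z)$, so that $g^*b=b$. The transfer $\tr$ of the covering is natural, satisfies $\tr\circ g^*=\tr$, and sends $\mu_{\widehat Y}$ to $\mu_Y$. For $\alpha\in H^d(\widehat Z,A_0)$, define
\[
\mathcal N(\alpha)=\tr\Bigl(b\prod_{j=0}^{J-1}(g^j)^*\alpha\Bigr)\in H^{dJ+1}(Z,\varphi^{-1}(\partial Y)).
\]
The map $\mathcal N$ is additive. Indeed, the mixed terms of $\mathcal N(\alpha+\alpha')$ are indexed by the nonempty proper subsets of $\Z/J$. Their orbits under rotation have even size, and the terms in one orbit have the same transfer.

Pad all layers to dimension $d$. For each layer $h$, consider $v=h(p_0)-h(q_0)$, which is odd for the involution of $(\xi_0,u_0)$. At the output, the first $n$ coordinates of $v$ differ from $2u_0$ by less than 2. Hence $v$ has no zero over $A_0$, at the output or at any earlier layer. As in Theorem \ref{thm:lower}, the output class $e(v)$ is the pullback of $\mu_X$ from the factor $x_0$. Therefore $\mathcal N(e(v))=\varphi^*\mu_Y$ at the output.

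At the input, $v$ has no zero, so $\mathcal N(e(v))=0$. A nondecreasing activation layer preserves $e(v)$, by the linear homotopy. At an affine layer, the matrix $W$ is invariant under $g$. Lemma \ref{lem:nil} applied to the maps $v\circ g^j$ gives $\mathcal N(e(Wv)-e(v))=0$. By additivity, $\mathcal N(e(v))$ is the same at all layers, which proves the claim.

\medskip\noindent\textbf{The lower bound.}
Let $k=\lceil R^{1/m}\rceil$, and choose $R$ of the $k^m$ subcubes of side $1/k$. For $\mathbf y\in Y^R$, let $F_{\mathbf y}$ be the rescaled copy of $f_{y_r}$ on the $r$-th subcube, and zero elsewhere. Then $c_0k^{-s}F_{\mathbf y}\in\mathcal B^s$ for some $c_0=c_0(m,n,s)>0$.

Suppose that $\mathcal E_R(w)<c_0k^{-s}$. After rescaling the outputs, we have $R$ continuous learners such that each $F_{\mathbf y}$ is approximated with error less than 1 by one of them. By compactness, there is $\delta>0$ such that the closed sets $Z_r$, where learner $r$ has error at most $1-\delta$, cover $Y^R$. Restrict learner $r$ to the $r$-th subcube and apply the claim. It shows that $\pr_r^*\mu_Y$ vanishes on $Z_r$. By (T3), the product of these $R$ classes is zero, which contradicts (T2). Hence $\mathcal E_R(w)\ge c_0k^{-s}\ge c_02^{-s}R^{-s/m}$.

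\medskip\noindent\textbf{The upper bound.}
Continuous piecewise polynomial interpolation gives a bounded linear operator $\Pi$ of rank less than $R$ with $\|f-\Pi f\|\le CR^{-s/m}$ on $\mathcal B^s$. For small $R$, take $\Pi=0$. By (T4), cover $\Pi(\mathcal B^s)$ by $R$ sets, each a finite disjoint union of compact pieces of diameter at most $\delta$.

Since $w\ge w_{min}$, each piece has a network of width $w$ that approximates all its members within $2\delta$. We give these finitely many networks the same depth, at the cost of a further error $\delta$, by inserting layers $\psi_h$ at a point where $\sigma'\ne0$. On each of the $R$ sets, the chosen parameter is locally constant, so it extends continuously by Tietze's theorem. Composing these extensions with $\Pi$ gives $R$ continuous learners, the best of which has error at most $CR^{-s/m}+3\delta$. Let $\delta\to0$.\qed

\end{document}
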